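\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\enddef}{\hfill$\blacktriangleleft$}
\begin{document}

\title{The Price of Stability: Near-Optimal Symmetric alpha-Stable Noise for Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many parties add noise to a shared statistic, it is convenient for each share and every partial sum to have the same law up to scale. Symmetric $\alpha$-stable noise has this property and, unlike Gaussian noise, gives pure differential privacy. We determine its accuracy up to logarithmic factors, for additive noise with $1<\alpha<2$ and $\eps\le 1$ that hides all shifts in the convex sensitivity body of an $m$-dimensional query. For every such body and every error norm, a factorization mechanism is within $O_\alpha(\log^{1/\alpha}m)$ of the best symmetric $\alpha$-stable noise. We then find the worst-case ratio between the best stable noise and the best additive noise of any kind, in every $\ell_q$ norm. Up to logarithmic factors it is $m^{(2-\alpha)/4}$ for $q\le\alpha$ and $m^{1/\alpha-1/2}$ for $q\ge2$, with an explicit exponent in between. Taking $2-\alpha$ of order $1/\log m$ makes the ratio polylogarithmic.

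\medskip
Tags: Differential Privacy, Stable Distributions, Factorization Mechanisms, Federated Learning
\end{abstract}

\section{INTRODUCTION}

Sensitive data are often held by many parties, none of whom is trusted to see all of them. Differential privacy (DP) \cite{dmns} can still be achieved if each party adds part of the noise. The guarantee then depends on the law of a sum, and it must survive changes in who contributes to that sum.

Suppose, for instance, that a group of hospitals publishes $m$ joint patient counts. Each hospital perturbs its own counts, regional servers add the reports, and some hospitals drop out. If the noise is stable, the total noise at every point of this network has the same law up to a known scale. A single privacy analysis then covers them all.

Zawacki and Abed \cite{za23,za25} proposed symmetric $\alpha$-stable (SaS) noise with federated applications in mind, following work on heavy-tailed noise in control \cite{ito}. They proved that independent SaS coordinates give pure DP, and computed the mean absolute error at a given scale. This leaves open how much accuracy stability costs. Independent coordinates must be calibrated to the $\ell_1$-sensitivity, which for $m$ counting queries can mean error of order $m/\eps$ per query. But multivariate stable laws form an infinite-dimensional family, and other members can do much better.

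Without a closure requirement, near-optimal noise is described by convex geometry \cite{ht,ntz} and by matrix factorizations \cite{li,nt}. Under the weaker requirement of infinite divisibility, optimal error for a scalar query was studied in \cite{ps,hm}. The closest technique is due to Zou \cite{zou}, who showed that a lower bound on the curvature of a log-likelihood, together with a sparse Laplace perturbation of the input, yields pure DP. Our privacy proof applies that principle to stable noise. The main new work is in the converse, which must handle every stable law, and in the resulting exponents.

We make three contributions. They concern additive noise with $1<\alpha<2$ and $\eps\le1$, with privacy required on the convex sensitivity body.

First, we construct a purely private SaS mechanism from any factorization of the query, calibrated to a Gaussian width (Theorem~\ref{thm:priv}). For $m$ counting queries over $N$ record types, its mean absolute error per query is $O_\alpha(\sqrt{m\ln(2N)}/\eps)$.

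Second, we show that for every query and every norm, one of these mechanisms is within $O_\alpha(\log^{1/\alpha}m)$ of the best SaS noise (Theorem~\ref{thm:opt}). The key step is to square the stable density. This keeps privacy up to a factor of two and produces a finite covariance, from which a factorization can be extracted.

Third, we determine the exponent of the price of stability for every $\ell_q$ error. Let $\bar q$ be the point of $[\alpha,2]$ nearest to $q\in[1,\infty]$, and put
\begin{equation}\label{eq:exp}
\rho=\frac12+\frac1\alpha-\frac1{\bar q},\qquad \beta=\Big(1-\frac\alpha2\Big)\rho .
\end{equation}
Up to logarithmic factors, the worst-case normalized error of optimal SaS noise on counting queries is $\min\{N^{1/\alpha},m^\rho\}/\eps$ (Theorem~\ref{thm:count}). Again up to logarithmic factors, its worst-case ratio to the best additive noise is $m^\beta$ (Theorem~\ref{thm:price}). For the mean absolute error used in \cite{za23}, the ratio is $m^{(2-\alpha)/4}$ to within $O_\alpha(\sqrt{\log m})$.

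Section~\ref{sec:back} fixes definitions and tools. Section~\ref{sec:mech} defines the mechanism, and Section~\ref{sec:priv} proves its privacy. Section~\ref{sec:err} compares it with all stable noise. Section~\ref{sec:price} compares stable noise with all additive noise. Section~\ref{sec:conc} discusses what remains open.

\section{BACKGROUND}\label{sec:back}

Throughout, $1<\alpha<2$, $\alpha'=\alpha/(\alpha-1)$ and $\Lambda=\ln(em)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $L^+$ for the pseudoinverse, and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. The constants $C_\alpha$ and $1/c_\alpha$ depend only on $\alpha$ and are bounded by a fixed power of $1/((\alpha-1)(2-\alpha))$. All of them may change from line to line.

\subsection{Differential Privacy of Additive Noise}

\begin{definition}[Sensitivity Body]
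A sensitivity body is a compact, convex, origin-symmetric set $K\ne\{0\}$ in $\R^m$. A query $f$ is governed by $K$ if $f(\mathcal D_1)-f(\mathcal D_2)\in K$ for all neighboring datasets. For a workload $A\in\R^{m\times N}$ acting on histograms, $K_A$ is the convex hull of the columns $a_1,\dots,a_N$ and their negatives. We speak of counting queries when the entries of $A$ lie in $[-1,1]$.\enddef
\end{definition}

\begin{definition}[Private Noise]
A random vector $Y$ is $\eps$-private for a symmetric set $K$ if
\[
\Pr[Y+a\in\mathcal X]\le e^\eps\Pr[Y\in\mathcal X]
\]
for all $a\in K$ and all Borel sets $\mathcal X$.\enddef
\end{definition}

In that case $f(\mathcal D)+Y$ is $\eps$-DP for every query governed by $K$. As in \cite{ht}, requiring privacy on all of $K_A$ amounts to allowing real histograms at $\ell_1$-distance at most one.

\begin{definition}[Gaussian Width]
The Gaussian width of a bounded set $T$ is $w(T)=\E\sup_{t\in T}\langle G,t\rangle$.\enddef
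\end{definition}

\subsection{Tools from Probability}

We use the following published results.
\begin{itemize}
\item[(T1)] \emph{Majorizing measures} \cite{tal}. Every bounded symmetric $T\subset\R^n$ lies in the closed convex hull of the vectors $\pm Cw(T)u_j/\sqrt{\ln(j+1)}$, $j\ge1$, for some $u_j$ with $|u_j|\le1$.
\item[(T2)] \emph{Matrix Chernoff} \cite{tropp}. Let $Q_j$ be independent $d\times d$ matrices with $0\preceq Q_j\preceq bI$ and $\sum_j\E Q_j\succeq tI$. Then $\sum_jQ_j\succeq(t/2)I$, except with probability at most $de^{-t/(8b)}$.
\item[(T3)] \emph{Hanson--Wright} \cite{ver}. If $x$ is uniform on $\{\pm1\}^n$ and $P$ is an orthogonal projection of rank at least $n/4$, then $\Pr[|Px|^2\le n/25]\le2e^{-cn}$.
\item[(T4)] \emph{Chevet--Gordon} \cite{gordon}. For any norm on $\R^m$ and a standard Gaussian $m\times N$ matrix $\mathbf G$,
\[
\E\sup_{|z|\le1}\|\mathbf Gz\|\le\E\|G\|+\sqrt N\sup_{|y|\le1}\|y\| .
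\]
By Jensen's inequality, the same holds for a random sign matrix with an extra factor $\sqrt{\pi/2}$.
\item[(T5)] \emph{Log-concave densities} \cite{lv}. Marginals of log-concave densities are log-concave. A log-concave density on $\R$ with variance one is bounded by one.
\item[(T6)] \emph{Sudakov--Fernique} \cite{ver}. A Euclidean contraction does not increase Gaussian width.
\end{itemize}

\section{The Factorized Stable Mechanism}\label{sec:mech}

\subsection{Stable Vectors}

\begin{definition}[SaS Vector]
A random vector $Y$ in $\R^m$ is SaS if
\begin{equation}\label{eq:H}
\E e^{i\langle\xi,Y\rangle}=e^{-H(\xi)},\qquad H(\xi)=\int|\langle\xi,v\rangle|^\alpha\,\nu(dv),
\end{equation}
for a finite, compactly supported measure $\nu$.\enddef
\end{definition}

These are exactly the symmetric laws for which, for every $k$, a sum of $k$ independent copies is distributed as $k^{1/\alpha}Y$ \cite{st}. We write $S_j,S_j'$ for independent scalar variables with characteristic function $e^{-|t|^\alpha}$ and density $s$. The symbol $S$ denotes a vector $(S_1,S_2,\dots)$ of the appropriate length.

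We recall three facts from \cite{st}. The density $s$ is a scale mixture of centered Gaussians, hence even and unimodal. Its first absolute moment is $\E|S_1|=\frac2\pi\Gamma(1-\frac1\alpha)\in[1,C_\alpha]$. Its L\'evy density is $\kappa_\alpha|x|^{-1-\alpha}$, where
\[
\kappa_\alpha=\tfrac1\pi\Gamma(1+\alpha)\sin(\pi\alpha/2)\in\big[(2-\alpha)/\pi,\ 2-\alpha\big].
\]
Part (a) of the next lemma is a uniform version of the tail estimate behind \cite{za23}.

\begin{lemma}[Tails and Curvature]\label{lem:s}
For all $x\in\R$:
\begin{itemize}
\item[(a)] $c(2-\alpha)(1+|x|)^{-1-\alpha}\le s(x)\le C(1+|x|)^{-1-\alpha}$;
\item[(b)] $(\ln s)''(x)\ge-2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The jumps of size at most one contribute a centered variable of variance $2\kappa_\alpha/(2-\alpha)\le2$. It lies in $[-2,2]$ with probability at least $1/2$. The larger jumps have total rate at most $2$. Considering the event that exactly one of them occurs gives $s(x)\ge\frac12e^{-2}\kappa_\alpha(|x|+2)^{-1-\alpha}$ for $|x|\ge3$. Unimodality extends the lower bound to $|x|<3$.

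For the upper bound, $s\le s(0)\le1$, and unimodality gives $|x|s(x)\le\Pr[|S_1|\ge|x|/2]$. The truncation inequality gives
\[
\Pr[|S_1|\ge t]\le\frac t2\int_{-2/t}^{2/t}(1-e^{-|u|^\alpha})\,du\le Ct^{-\alpha}.
\]

(b) Write $s(x)=\int e^{-\tau x^2/2}\mu(d\tau)$. Let $\E_x$ denote the average over $\tau$ with weight proportional to $e^{-\tau x^2/2}\mu(d\tau)$. Then $(\ln s)''(x)=x^2\mathrm{Var}_x(\tau)-\E_x\tau$, and $\E_x\tau$ decreases in $|x|$. Hence
\[
(\ln s)''(x)\ge-\E_0\tau=\frac{s''(0)}{s(0)}=-\frac{\Gamma(3/\alpha)}{\Gamma(1/\alpha)}\ge-2 .\qedhere
\]
\end{proof}

\begin{lemma}[Norms of Stable Sums]\label{lem:sums}
\leavevmode
\begin{itemize}
\item[(a)] In any norm, $\E\|\sum_jl_jS_j\|\ge c_\alpha(\sum_j\|l_j\|^\alpha)^{1/\alpha}$.
\item[(b)] If the rows of $V\in\R^{m\times k}$ have Euclidean norm at most one, there is an orthogonal matrix $O$ with $\E\|VOS\|_\infty\le C_\alpha\sqrt\Lambda\,k^{1/\alpha-1/2}$.
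\item[(c)] For $b\in\R^m$ and $1\le q\le2$, we have $\E\|(b_iS_i)_i\|_q\le C_\alpha\Lambda\,m^{1/\alpha-1/\bar q}\|b\|_q$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Condition on the $|S_j|$ and use symmetry. This shows that the left side is at least $\E\max_j\|l_j\||S_j|$. Let $t^\alpha=\sum_j\|l_j\|^\alpha$. By Lemma~\ref{lem:s}(a), $\Pr[\|l_j\||S_j|>t]\ge c(2-\alpha)\|l_j\|^\alpha/t^\alpha$. So the maximum exceeds $t$ with probability at least $1-e^{-c(2-\alpha)}$.

(b) Splitting each $S_j$ at the level $t=k^{1/\alpha}$ gives
\[
\E|S|\le\big(k\,\E[S_1^2;|S_1|\le t]\big)^{1/2}+k\,\E[|S_1|;|S_1|>t]\le C_\alpha k^{1/\alpha}.
\]
For a Haar-distributed $O$ we have $\E\|VOS\|_\infty=\E|S|\cdot\E\|VG\|_\infty/\E|G|$. Finally, $\E\|VG\|_\infty\le C\sqrt\Lambda$ and $\E|G|\ge c\sqrt k$.

(c) Define $r_0\in[1,\alpha)$ by $1/r_0=1/\alpha+1/(\alpha'\Lambda)$, and let $r=\min\{q,r_0\}$. Then $\E|S_1|^r\le C/(\alpha-r)\le C_\alpha\Lambda$. Therefore
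\[
\E\|(b_iS_i)\|_q\le\E\|(b_iS_i)\|_r\le C_\alpha\Lambda\|b\|_r\le C_\alpha\Lambda\,m^{1/r-1/q}\|b\|_q ,
\]
and $m^{1/r-1/q}\le e\,m^{1/\alpha-1/\bar q}$.
\end{proof}

\subsection{The Mechanism}

\begin{definition}[Factorized Stable Mechanism]\label{def:mech}
Let $L\in\R^{m\times n}$ have range containing $K$. Let $\omega>0$ and vectors $u_j\in\R^n$ with $|u_j|\le1$ satisfy
\begin{equation}\label{eq:cover}
L^+K\subseteq\omega\cdot\overline{\mathrm{conv}}\big\{\pm u_j/\sqrt{\ln(j+1)}:j\ge1\big\}.
\end{equation}
The factorized stable mechanism with scale $\gamma>0$ releases $f(\mathcal D)+Y$, where
\begin{equation}\label{eq:Y}
Y=\gamma L\Big(S+\sum_{j\ge1}\frac{\sqrt{\ln(j+1)}}{(j+1)^2}\,S_j'u_j\Big).
\end{equation}
\enddef
\end{definition}

The series converges almost surely and in mean, and $Y$ is SaS. By (T1) we may always take $\omega=Cw(L^+K)$. For a workload there is also an explicit choice with $N$ terms. With $\Delta=\max_j|L^+a_j|$, take $u_j=L^+a_j/\Delta$ and $\omega=\Delta\sqrt{\ln(N+1)}$. The series is then a small stable perturbation of the histogram.

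\section{Pure Differential Privacy of the Mechanism}\label{sec:priv}

The series in \eqref{eq:Y} gives only weak privacy, but it does so for long shifts. The term $LS$ bounds the curvature of the log-density. As in \cite{zou}, the two together control its slope.

\begin{theorem}[The Mechanism is $\eps$-DP]\label{thm:priv}
The noise \eqref{eq:Y} is $\eps$-private for $K$ with $\eps=C_\alpha\omega/\gamma$. For every norm, $\E\|Y\|\le C\gamma\,\E\|LS\|$.
\end{theorem}

\begin{proof}
Let $p$ be the density of $Y/\gamma$ on the range of $L$. It is positive, and it is smooth because its characteristic function decays exponentially. Let $g(x)=\prod_is(x_i)$ and fix $r\in\R^n$. By Lemma~\ref{lem:s}(b), the function $t\mapsto e^{t^2|r|^2}g(x+tr)$ is log-convex for every $x$. The density $p$ is obtained from $g$ by integrating over the kernel of $L$ and averaging over the series. Both operations preserve log-convexity. So $t\mapsto\ln p(y+tLr)+t^2|r|^2$ is convex, and
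\begin{equation}\label{eq:slope}
\langle\nabla\ln p(y),Lr\rangle\le\ln\frac{p(y+Lr)}{p(y)}+|r|^2 .
\end{equation}

Take $r=\pm\sqrt{\ln(j+1)}\,u_j$. Shifting $Y/\gamma$ by $Lr$ is the same as shifting $S_j'$ by $\pm(j+1)^2$. By Lemma~\ref{lem:s}(a), $s(x+h)\le C_\alpha(1+|h|)^3s(x)$. Hence the right side of \eqref{eq:slope} is at most $C_\alpha\ln(j+1)$, that is,
\[
|\langle\nabla\ln p(y),Lu_j\rangle|\le C_\alpha\sqrt{\ln(j+1)}.
\]
Every $a\in K$ equals $LL^+a$, so \eqref{eq:cover} gives $|\langle\nabla\ln p(y),a\rangle|\le C_\alpha\omega$. Integrating along the segment from $y$ to $y-a/\gamma$ proves privacy.

For the error, let $|u|\le1$ and let $z$ be a norming functional for $Lu$. Then
\[
\|Lu\|\le|L^Tz|\le\|L^Tz\|_\alpha=\frac{\E|\langle z,LS\rangle|}{\E|S_1|}\le\frac{\E\|LS\|}{\E|S_1|}.
\]
The bound follows from the triangle inequality, since the coefficients in \eqref{eq:Y} are summable.
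\end{proof}

\begin{remark}
Suppose that each of $k$ clients adds an independent copy of $k^{-1/\alpha}Y$. Any $k'$ of these shares add up to \eqref{eq:Y} with scale $(k'/k)^{1/\alpha}\gamma$. Their sum is therefore $(k/k')^{1/\alpha}\eps$-private, down to a single share.
\end{remark}

\section{Expected Error of the Best Stable Mechanism}\label{sec:err}

\begin{definition}[Optimal Errors]
Fix $\eps$ and a norm on $\R^m$. Let $\OPT(K)$ be the infimum of $\E\|Y\|$ over all $Y$ that are $\eps$-private for $K$. Let $\OPT_\alpha(K)$ be the same infimum over SaS vectors. Finally, let
\[
\Phi_\alpha(K)=\inf_L\ w(L^+K)\,\E\|LS\|,
\]
where $L$ runs over all matrices whose range contains $K$.\enddef
\end{definition}

Theorem~\ref{thm:priv} gives $\eps\,\OPT_\alpha\le C_\alpha\Phi_\alpha$. For the converse we need four lemmas. The first two extract a matrix $L$ from an arbitrary stable law. The other two bound $w(L^+K)$.

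An SaS vector $Y\neq0$ has a continuous density $p$ on the linear span $U$ of its support. Any shift for which $Y$ is private lies in $U$. In the next two lemmas we identify $U$ with $\R^d$, where $d\le m$, and inverses are taken on $U$.

\begin{lemma}[Squaring a Stable Density]\label{lem:square}
Let $X$ have density proportional to $p^2$. The measure $\nu$ in \eqref{eq:H} can be chosen so that $M=\int vv^T\nu(dv)$ satisfies
\begin{equation}\label{eq:M}
\E XX^T\preceq3M,\qquad vv^T\preceq12M\ \ \text{for $\nu$-a.e.\ }v,\qquad \frac d{12}\le\nu(U)\le16d .
\end{equation}
If $Y$ is $\eps$-private for a symmetric set $K$ and $\eps\le1$, then $X$ is $2\eps$-private for $K$, and
\begin{equation}\label{eq:hcr}
aa^T\preceq C\eps^2M\qquad(a\in K).
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ have the even, log-concave density proportional to $e^{-2H}$. Replacing a point $v$ by $v/t$ and multiplying its mass by $t^\alpha$ leaves $H$ unchanged. So we may assume that $\E\langle\xi,v\rangle^2=1$ for $\nu$-a.e.\ $v$. By (T5), the density of $\langle\xi,v\rangle$ is at most one. Hence
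\begin{equation}\label{eq:mom}
\E|\langle\xi,v\rangle|^{\alpha-2}\le\frac{\alpha+1}{\alpha-1},\qquad\E|\langle\xi,v\rangle|^\alpha\ge\frac1{32}.
\end{equation}

The function $H$ is continuously differentiable. We use the integration by parts formula
\begin{equation}\label{eq:ibp}
2\,\E[g(\xi)\,\partial_uH(\xi)]=\E\,\partial_ug(\xi).
\end{equation}
It applies to $g(\xi)=\partial_u|\langle\xi,v\rangle|^\alpha$, which is absolutely continuous on lines and has an integrable derivative by \eqref{eq:mom}. Integrate the resulting identity against $\nu$. With Plancherel's theorem, this gives
\[
\E\langle u,X\rangle^2=\E(\partial_uH(\xi))^2=\frac{\alpha(\alpha-1)}2\int\langle u,v\rangle^2\,\E|\langle\xi,v\rangle|^{\alpha-2}\,\nu(dv)\le3\,u^TMu .
\]

Next take $g(\xi)=\langle\xi,v\rangle$ in \eqref{eq:ibp}. Cauchy--Schwarz gives $\langle u,v\rangle^2\le4\,\E(\partial_uH(\xi))^2\le12\,u^TMu$. In particular, $d=\int v^TM^{-1}v\,\nu(dv)\le12\,\nu(U)$.

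Formula \eqref{eq:ibp} also gives $2\,\E\langle\xi,\nabla H(\xi)\rangle=d$. Since $H$ is homogeneous of degree $\alpha$, we get $\E H(\xi)=d/(2\alpha)$. Now \eqref{eq:mom} yields $\nu(U)\le16d$.

Finally, squaring the density squares its likelihood ratios, so $X$ is $2\eps$-private. Let $\lambda\in[e^{-2\eps},e^{2\eps}]$ be the likelihood ratio of $X+a$ to $X$. Then $\langle u,a\rangle=\E[\langle u,X\rangle(\lambda(X)-1)]$, and Cauchy--Schwarz gives \eqref{eq:hcr}.
\end{proof}

The next step samples from $\nu$, in the manner of the embedding theorems for subspaces of $L_p$ \cite{blm}.

\begin{lemma}[Sampling a Factorization]\label{lem:sample}
For every norm there is a matrix $L$ with range $U$ and at most $Cm\Lambda$ columns such that
\[
LL^T\succeq3M,\qquad\E\|LS\|\le C_\alpha\Lambda^{1/\alpha-1/2}\,\E\|Y\| .
\]
\end{lemma}

\begin{proof}
Let $n=\lceil100\ln(4m)\,\nu(U)\rceil$ and $t=n/\nu(U)$. By \eqref{eq:M}, $n\le Cm\Lambda$ and $t\le C\Lambda$. Draw $v_1,v_2,\dots$ independently from $\nu/\nu(U)$. Apply (T2) to the matrices $M^{-1/2}v_jv_j^TM^{-1/2}$. With probability at least $3/4$,
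\begin{equation}\label{eq:frame}
\sum_{j\le n}v_jv_j^T\succeq\frac t2M .
\end{equation}

Let $n'$ be an independent Poisson variable of mean $n$, and put $Z=\sum_{j\le n'}v_jS_j$. The L\'evy measure of $Z$ is the image of $t\,s(x)\,dx\,\nu(dv)$ under $(x,v)\mapsto xv$. That of $bY$ is the image of $b^\alpha\kappa_\alpha|x|^{-1-\alpha}dx\,\nu(dv)$. By Lemma~\ref{lem:s}(a), the second dominates the first when $b^\alpha=Ct/\kappa_\alpha$. So $bY$ is distributed as $Z$ plus an independent symmetric vector, and $\E\|Z\|\le b\,\E\|Y\|$.

Adding independent symmetric terms does not decrease an expected norm, and $\Pr[n'\ge n]\ge1/2$. Hence $\E\|\sum_{j\le n}v_jS_j\|\le2b\,\E\|Y\|$. By Markov's inequality, we can fix $v_1,\dots,v_n$ that satisfy \eqref{eq:frame} and for which the expectation over $S$ is at most $4b\,\E\|Y\|$. Take $L=\sqrt{6/t}\,[v_1,\dots,v_n]$.
\end{proof}

The remaining two lemmas concern arbitrary private noise in $\R^d$. Call $X$ \emph{$\eps$-regular for $K$} if it has a positive density $p$ such that $\ln p$ is Lipschitz and
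\[
|\ln p(y+ta)-\ln p(y)|\le\eps|t|\qquad(y\in\R^d,\ a\in K,\ t\in\R).
\]
The first lemma is a privacy counterpart of the optimal mean width estimates of Bizeul \cite{biz} and of Paouris and Pathak \cite{pp}. We prove it directly, because $X$ need not be log-concave. The comparison of a martingale with a Gaussian follows the approach of \cite{el,bk}.

\begin{lemma}[Width from an Estimator]\label{lem:width}
Let $X$ be $\eps$-regular for a sensitivity body $K$, let $\Sigma\succ0$, and let $Z=X+\Sigma^{1/2}G$ with $G$ independent of $X$. Suppose that a Lipschitz map $\phi:\R^d\to\R^d$ satisfies
\[
\E\nabla\phi(Z)=I,\qquad\E\phi(Z)\phi(Z)^T\preceq128\,\Sigma .
\]
Then $w(\Sigma^{-1/2}K)\le C\eps\sqrt{\ln(ed)}$.
\end{lemma}

\begin{proof}
After a linear change of variables, $\Sigma=I$. Let $h$ be the support function of $K$, and let $-\theta$ be the gradient of the log-density of $Z$. Then $\theta$ is bounded and $h(\pm\theta)\le\eps$. Moreover,
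\[
\nabla\theta(z)=I-\mathrm{Cov}(G\mid Z=z)\preceq I,
\]
and this matrix is bounded because $\ln p$ is Lipschitz.

Integration by parts gives $\E\phi(Z)\theta(Z)^T=I$ and $\E\nabla\theta(Z)=\E\theta(Z)\theta(Z)^T$. By Cauchy--Schwarz, $\E\nabla\theta(Z)\succeq\kappa I$ with $\kappa=1/128$.

Let $B$ be a standard Brownian motion independent of $X$. It\^o's formula gives
\[
\theta(X+B_1)-\E[\theta(X+B_1)\mid X]=\int_0^1Q_t\,dB_t,\qquad Q_t=\E[\nabla\theta(X+B_1)\mid X,B_t].
\]
Here $Q_t$ is symmetric, $Q_t\preceq I$, and $\E Q_t\succeq\kappa I$. Its positive part $P_t$ satisfies $P_t^2\preceq Q_t^2$, $P_t^2\preceq I$ and $\E P_t^2\succeq(\E P_t)^2\succeq\kappa^2I$.

Let $W_t$ be the sum of $r=\lceil16\kappa^{-2}\ln(4d)\rceil$ independent copies of the martingale $\int_0^tQ\,dB$. Then $h(W_1)\le2r\eps$. Put $\sigma^2=r\kappa^2/2$. Call a time $t$ bad if the quadratic variation rate of $W$ at $t$ is not $\succeq\sigma^2I$. By (T2), each $t$ is bad with probability at most $1/(16d)$.

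With another independent Brownian motion $B'$, let $W_t'=\sigma\int_0^t\mathbf 1\{\text{bad}\}\,dB'$. Then $\E|W_1'|\le\sigma/4$. Since $\max_{a\in K}|a|\le\sqrt{\pi/2}\,w(K)$, it follows that $\E h(W_1')\le\sigma w(K)/2$.

The martingale $W+W'$ has quadratic variation rate $\succeq\sigma^2I$ at all times. The function $\psi(t,x)=\E h(x+\sigma\sqrt{1-t}\,G)$ is convex in $x$ and solves $\partial_t\psi+\frac{\sigma^2}2\Delta\psi=0$. So $\psi(t,W_t+W_t')$ is a submartingale, and
\[
\sigma w(K)=\psi(0,0)\le\E h(W_1+W_1')\le2r\eps+\sigma w(K)/2 .
\]
Thus $w(K)\le4r\eps/\sigma\le C\eps\sqrt{\ln(ed)}$.
\end{proof}

\begin{lemma}[Width from Moments]\label{lem:moments}
Let $X$ be $\eps$-private for a sensitivity body $K\subset\R^d$, with $\eps\le2$. The bound $w(\Sigma^{-1/2}K)\le C\eps\sqrt{\ln(ed)}$ holds
\begin{itemize}
\item[(a)] for every $\Sigma\succ0$ with $\E XX^T\preceq\Sigma$;
\item[(b)] for some $\Sigma\succ0$ with $\Sigma_{ii}\le b_i^2$ for all $i$, whenever the numbers $b_i$ satisfy $b_i>8\,\E|X_i|$.
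\end{itemize}
\end{lemma}

\begin{proof}
We first regularize by a Lipschitz envelope, a device also used in \cite{fitz}. Add independent Laplace noise of small scale $\eta$ to each coordinate of $X$. The resulting density $p$ has a Lipschitz logarithm and is $\eps$-private. Hence $p(y+v)\le e^{\eps(\|v\|_K+1)}p(y)$, where $\|\cdot\|_K$ is the gauge of $K$. The function
\[
y\mapsto\sup_{v\in\mathrm{span}\,K}p(y+v)e^{-\eps\|v\|_K}
\]
therefore lies between $p$ and $e^\eps p$. After normalization, it is the density of an $\eps$-regular vector $\tilde X$, and it is at most $e^2p\le8p$.

(a) For small $\eta$ we have $\E\tilde X\tilde X^T\preceq9\Sigma$. Apply Lemma~\ref{lem:width} with $\phi$ the identity.

(b) For small $\eta$ we have $\E|\tilde X_i|\le b_i$. Let $\tau=\frac12\min_ib_i^2$, and consider the compact convex set
\[
\mathcal S=\{\Sigma:\ \Sigma\succeq\tau I,\ \Sigma_{ii}\le b_i^2\text{ for all }i\}.
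\]
For $\Sigma\in\mathcal S$ let $Z=\tilde X+\Sigma^{1/2}G$. Then $\E|Z_i|\le2b_i$, so $\pi_i=\Pr[|Z_i|<4b_i]\ge1/2$. Let $\phi_i(z)$ be $z_i$ clipped to $[-4b_i,4b_i]$ and divided by $\pi_i$. Then $\E\nabla\phi(Z)=I$ and $|\phi_i|\le8b_i$. The map
\[
\Sigma\mapsto\tau I+\tfrac1{128}\,\E\phi(Z)\phi(Z)^T
\]
is continuous and sends $\mathcal S$ into itself. By Brouwer's theorem it has a fixed point, to which Lemma~\ref{lem:width} applies.
\end{proof}

\begin{theorem}[Optimal Stable Error]\label{thm:opt}
For $1<\alpha<2$, $0<\eps\le1$, every sensitivity body $K\subset\R^m$ and every norm,
\[
c_\alpha\Lambda^{-1/\alpha}\,\Phi_\alpha(K)\ \le\ \eps\,\OPT_\alpha(K)\ \le\ C_\alpha\Phi_\alpha(K).
\]
The upper bound is achieved by a factorized stable mechanism.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:priv} with $\omega=Cw(L^+K)$. For the lower bound, let $Y$ be SaS and $\eps$-private for $K$. Take $X$ and $L$ from Lemmas~\ref{lem:square} and~\ref{lem:sample}. Then $X$ is $2\eps$-private and $\E XX^T\preceq LL^T$.

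On $U$, the maps $L^+$ and $(LL^T)^{-1/2}$ differ by an isometry. So Lemma~\ref{lem:moments}(a) gives $w(L^+K)\le C\eps\sqrt\Lambda$. Multiplying by the bound on $\E\|LS\|$ yields $\Phi_\alpha(K)\le C_\alpha\eps\Lambda^{1/\alpha}\,\E\|Y\|$.
\end{proof}

\section{The Price of Stability}\label{sec:price}

From now on the error norm is $\ell_q$, and $\bar q,\rho,\beta$ are as in \eqref{eq:exp}. Note that $\alpha\rho\le1$.

\subsection{Counting Queries}

A factorization is cheap for stable noise only if its left factor is close to a matrix that is sparse and has few large singular values. We show that there are too few such matrices to factor a random workload.

\begin{lemma}[No Cheap Factorization]\label{lem:random}
Let $n=\lceil Cm\Lambda\rceil$, with $C$ as in Lemma~\ref{lem:sample}. There are absolute constants $c_0,N_0>0$ such that the following holds with $\delta=c_0\Lambda^{-4}$. If $N_0\le N\le m^{\alpha\rho}$, there is $A\in\{\pm1\}^{m\times N}$ with this property. For every set $J$ of at least $m/2$ rows, and every factorization $A_J=LR$ in which $L$ has columns $l_1,\dots,l_n$ and $\|R\|_F^2\le N$,
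\[
\Big(\sum_j\|l_j\|_{\bar q}^\alpha\Big)^{1/\alpha}>\delta\,m^{1/\bar q}N^{1/\alpha}.
\]
\end{lemma}

\begin{proof}
We take $c_0$ small and $N_0$ large; note that $m\ge N\ge N_0$. Suppose that a sign matrix $A$ has a factorization violating the inequality. Since $1\le\bar q\le2$ and $N^{1/\alpha}\le m^\rho$,
\begin{equation}\label{eq:two}
\Big(\sum_j|l_j|^\alpha\Big)^{1/\alpha}\le\delta\,m^{1/2+1/\alpha},\qquad\Big(\sum_j\|l_j\|_1^\alpha\Big)^{1/\alpha}\le\delta\,mN^{1/\alpha}.
\end{equation}

\emph{Step 1: sparsifying $L$.} Let $r_j$ be the rows of $R$, and put $t_j=(|r_j|^2+N/n)^{1/2}$. Then $\sum_jt_j^2\le2N$. Call $j$ heavy if $t_j^2>1/\delta$, and light otherwise. There are at most $2\delta N$ heavy indices. Since $\alpha'>2$, the light ones satisfy $\sum t_j^{\alpha'}\le2N\delta^{-\alpha'/2}$. By H\"older's inequality and \eqref{eq:two},
\[
\sum_{j\text{ light}}\|l_j\|_1t_j\le2\delta^{1/2}mN .
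\]

Keep the heavy columns. Round each entry of a light column $j$, independently and without bias, to one of the two adjacent multiples of $h_j=\delta^{1/4}/t_j$. Call the result $L'$. A rounded entry is nonzero with probability at most $|L_{ij}|/h_j$, and has variance at most $|L_{ij}|h_j$. So the light columns have at most $2\delta^{1/4}mN$ nonzero entries in expectation, and $\sum_{i,j}\mathrm{Var}(L'_{ij})t_j^2\le2\delta^{3/4}mN$. The latter bound implies
\[
\E\|(L-L')R\|_F^2\le2\delta^{3/4}mN,\qquad\E\|L-L'\|_F^2\le2\delta^{3/4}mn .
\]
Fix an outcome for which each of these three quantities is at most four times its bound. The entries of $L'$ are at most $m^{3/2}+\sqrt n\le m^2$ in absolute value.

Round these entries toward zero to multiples of $m^{-2}$, and call the result $\tilde L$. It has at most $10\delta^{1/4}mN$ nonzero entries, and $\|L'-\tilde L\|_F\le1/m$. Hence
\begin{equation}\label{eq:approx}
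\|(L-\tilde L)R\|_F\le\frac{\sqrt{mN}}{10},\qquad\|L-\tilde L\|_F\le\frac m{100}.
\end{equation}
The number of pairs $(J,\tilde L)$ that can arise, over all $A$, is at most
\begin{equation}\label{eq:number}
2^m(1+2m^5n)^{10\delta^{1/4}mN}\le\exp\big(m+Cc_0^{1/4}mN\big).
\end{equation}

\emph{Step 2: singular values.} By concavity of $x^{\alpha/2}$, we have $\mathrm{tr}\,(L^TL)^{\alpha/2}\le\sum_j|l_j|^\alpha$. By \eqref{eq:two}, at most $(20\delta)^\alpha m\le m/8$ singular values of $L$ exceed $\sqrt m/20$. By \eqref{eq:approx}, at most $m/25$ singular values of $L-\tilde L$ do so. Weyl's inequality shows that at most $m/4$ singular values of $\tilde L$ exceed $\sqrt m/10$.

Let $P$ project $\R^J$ onto the orthogonal complement of the corresponding left singular vectors. It depends only on $(J,\tilde L)$ and has rank at least $m/4$. Moreover,
\[
\|PA_J\|_F\le\|P\tilde L\|_{\mathrm{op}}\|R\|_F+\|(L-\tilde L)R\|_F\le\sqrt{mN}/5 .
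\]

\emph{Step 3: union bound.} For fixed $(J,\tilde L)$ and uniformly random $A$, the last inequality has probability at most $2e^{-cmN}$ by (T3). By \eqref{eq:number}, the probability that it holds for some pair is less than one.
\end{proof}

\begin{theorem}[Stable Error for Counting Queries]\label{thm:count}
Let $1<\alpha<2$, $0<\eps\le1$ and $1\le q\le\infty$. Every nonzero $A\in[-1,1]^{m\times N}$ satisfies
\begin{equation}\label{eq:cu}
m^{-1/q}\,\OPT_\alpha(K_A)\le C_\alpha\Lambda\sqrt{\ln(2N)}\ \frac{\min\{N^{1/\alpha},m^\rho\}}\eps .
\end{equation}
Conversely, for all $m$ and $N$ there is $A\in\{\pm1\}^{m\times N}$ such that every SaS vector $Y$ that is $\eps$-private for $\{\pm a_1,\dots,\pm a_N\}$ satisfies
\begin{equation}\label{eq:cl}
m^{-1/q}\,\E\|Y\|_q\ge c_\alpha\Lambda^{-9/2}\ \frac{\min\{N^{1/\alpha},m^\rho\}}\eps .
\end{equation}
For $q=1$, both bounds hold without the powers of $\Lambda$.
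\end{theorem}

The lower bound uses only the columns of $A$, so it also holds for integer histograms.

\begin{proof}
\emph{Upper bound.} We apply Theorem~\ref{thm:opt} with three choices of $L$.

First take $L=AO$, with $O$ given by Lemma~\ref{lem:sums}(b) for $V=A/\sqrt N$. Then $|L^+a_j|\le1$, so $w(L^+K_A)\le\sqrt{2\ln(2N)}$. Also $\E\|LS\|_\infty\le C_\alpha\sqrt\Lambda N^{1/\alpha}$. This gives the first term of the minimum.

Next let $L$ be an orthogonal $m\times m$ matrix, so that $w(L^+K_A)\le\sqrt{2m\ln(2N)}$. For $q\le2$, take $L=I$ and use Lemma~\ref{lem:sums}(c). For $q>2$, use Lemma~\ref{lem:sums}(b) with $V=I$. This gives the second term.

For $q=1$, take $L=A$ or $L=I$, and use instead the identity
\begin{equation}\label{eq:l1}
\E\|LS\|_1=\E|S_1|\sum_i\|L_{i\cdot}\|_\alpha ,
\end{equation}
where $L_{i\cdot}$ is the $i$th row of $L$.

\emph{Reductions for the lower bound.} By repeating columns we may assume $N\le m^{\alpha\rho}$, so $N\le m$. Given $Y$, take $\nu$ and $M$ from Lemma~\ref{lem:square}, viewed in $\R^m$. Let $\gamma_i=(\int|v_i|^\alpha d\nu)^{1/\alpha}$ be the scale of $Y_i$, so that $\gamma_i\le\E|Y_i|$. By \eqref{eq:M}, $M_{ii}\le(12M_{ii})^{1-\alpha/2}\gamma_i^\alpha$. Therefore
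\begin{equation}\label{eq:diag}
M_{ii}\le12\gamma_i^2 .
\end{equation}
For any sign matrix, \eqref{eq:hcr} and \eqref{eq:diag} give $\gamma_i\ge c/\eps$. This settles the case $N<N_0$.

\emph{Lower bound for general $q$.} Take $A$ from Lemma~\ref{lem:random}. Let $L$ be $C\eps$ times the matrix of Lemma~\ref{lem:sample}, padded with zero columns. By \eqref{eq:hcr}, $A=LR$, where the columns of $R=L^+A$ have norm at most one. Put $\mathcal E=m^{-1/q}\,\E\|LS\|_q$. Then
\[
\mathcal E\le C_\alpha\eps\sqrt\Lambda\,m^{-1/q}\,\E\|Y\|_q .
\]
We use the fact that $m^{-1/q}\|\cdot\|_q$ increases with $q$. If $q\ge\alpha$, then $\bar q\le q$, and Lemma~\ref{lem:sums}(a) gives
\[
\Big(\sum_j\|l_j\|_{\bar q}^\alpha\Big)^{1/\alpha}\le C_\alpha m^{1/\bar q}\mathcal E .
\]
If $q<\alpha$, then $\bar q=\alpha$. By \eqref{eq:l1}, at least half of the rows have $\|L_{i\cdot}\|_\alpha\le2\mathcal E$, and the same inequality holds after restricting to these rows. In both cases Lemma~\ref{lem:random} gives $\mathcal E\ge c_\alpha\Lambda^{-4}N^{1/\alpha}$. This proves \eqref{eq:cl}.

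\emph{Lower bound for $q=1$.} Apply (T4) to the Euclidean norm and to the norm
\[
\|u\|=\inf_{u=x+y}\big(m^{-1/\alpha'}\|x\|_{\alpha'}+N^{-1/2}|y|\big).
\]
By Markov's inequality there is a sign matrix $A$ with $\|A\|_{\mathrm{op}}^2\le64m$ such that every $z\in\R^N$ admits a splitting
\begin{equation}\label{eq:split}
Az=x+y,\qquad\|x\|_{\alpha'}\le C_\alpha m^{1/\alpha'}|z|,\qquad|y|\le C_\alpha\sqrt N|z| .
\end{equation}

By \eqref{eq:hcr}, the matrix $T=A^TM^+A$ has trace at most $C\eps^2N$. So it has a spectral projection $\Pi$ of corank at most $N/256$ with $\Pi T\Pi\preceq C\eps^2I$. Put $z(v)=\Pi A^TM^+v$. By \eqref{eq:M},
\[
A\Pi=\int v\,z(v)^Td\nu,\qquad|z(v)|\le C\eps,\qquad\int|z(v)|^2d\nu\le C\eps^2N .
\]
In particular, $(\int|z(v)|^{\alpha'}d\nu)^{1/\alpha'}\le C\eps N^{1/\alpha'}$.

Let $\mathcal E=\E\|Y\|_1/m$ and $J=\{i:\gamma_i\le2\mathcal E\}$. Then $|J|\ge m/2$, so
\[
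\|A_J\Pi\|_F^2\ge\frac{mN}2-64m\cdot\frac N{256}=\frac{mN}4 .
\]
Also $\int\|v_J\|_\alpha^\alpha\,d\nu\le m(2\mathcal E)^\alpha$, and $\int|v_J|^2d\nu\le48m\mathcal E^2$ by \eqref{eq:diag}. Using \eqref{eq:split} and H\"older's inequality,
\[
\frac{mN}4\le\|A_J\Pi\|_F^2=\int\langle v_J,A_Jz(v)\rangle\,d\nu\le C_\alpha\eps\,\mathcal E\,\big(mN^{1/\alpha'}+\sqrt m\,N\big).
\]
Hence $\eps\mathcal E\ge c_\alpha\min\{N^{1/\alpha},\sqrt m\}$.
\end{proof}

\subsection{Comparison with Arbitrary Noise}

\begin{theorem}[The Price of Stability]\label{thm:price}
Let $1<\alpha<2$, $0<\eps\le1$ and $1\le q\le\infty$. For $\ell_q$ error, with the supremum over all sensitivity bodies in $\R^m$,
\[
c_\alpha\Lambda^{-5}\,m^\beta\ \le\ \sup_K\frac{\OPT_\alpha(K)}{\OPT(K)}\ \le\ C_\alpha\Lambda^{3/2}\,m^\beta .
\]
For $q=1$, the supremum lies between $c_\alpha m^{(2-\alpha)/4}$ and $C_\alpha\sqrt\Lambda\,m^{(2-\alpha)/4}$. Both lower bounds already hold for counting queries.
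\end{theorem}

\begin{proof}
\emph{Lower bound.} Take $A$ from Theorem~\ref{thm:count} with $N=\lfloor m^{\alpha\rho}\rfloor$. Let $Z$ have $N$ independent standard Laplace coordinates. Then $AZ/\eps$ is $\eps$-private for $K_A$. Conditioning on the $|Z_j|$ gives
\[
m^{-1/q}\,\E\|AZ\|_q\le\E\|AZ\|_\infty\le C\sqrt{N\Lambda}.
\]
For $q=1$ we have instead $\E\|AZ\|_1/m\le\sqrt{2N}$. Compare with \eqref{eq:cl}, and note that $N^{1/\alpha-1/2}\ge m^\beta/2$.

\emph{Upper bound.} Let $X$ be any $\eps$-private noise for $K$ with $\E\|X\|_q<\infty$. By Jensen's inequality we can choose $b_i>8\,\E|X_i|$ with $\|b\|_q\le9\,\E\|X\|_q$. Take $\Sigma$ from Lemma~\ref{lem:moments}(b), and write $\Sigma=D\Sigma_0D$ with $D=\mathrm{diag}(b)$. The diagonal entries of $\Sigma_0$ are at most one.

Let $k=\lceil m^{\alpha\rho}\rceil\le m$. Write the part of $\Sigma_0$ belonging to its $k$ largest eigenvalues as $VV^T$, with $V\in\R^{m\times k}$. The rows of $V$ have norm at most one, and the other eigenvalues are at most $m/k$. With $O$ from Lemma~\ref{lem:sums}(b), set
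\[
L=D\,\big[\,VO,\ \ \sqrt{m/k}\;I\,\big].
\]
If $q\ge2$, then $k=m$ and we omit the second block. In all cases $LL^T\succeq\Sigma$, so (T6) gives
\[
w(L^+K)\le w(\Sigma^{-1/2}K)\le C\eps\sqrt\Lambda .
\]
By Lemma~\ref{lem:sums}(b) and (c),
\[
\E\|LS\|_q\le C_\alpha\Lambda\Big(k^{1/\alpha-1/2}+\frac{m^\rho}{\sqrt k}\Big)\|b\|_q\le C_\alpha\Lambda\,m^\beta\,\E\|X\|_q .
\]
For $q=1$, use \eqref{eq:l1} and $\|L_{i\cdot}\|_\alpha\le b_i(k^{1/\alpha-1/2}+\sqrt{m/k})$, which removes the factor $\Lambda$. The upper bound of Theorem~\ref{thm:opt} completes the proof.
\end{proof}

\begin{corollary}[Choosing $\alpha$]
Let $\alpha=2-1/(2\Lambda)$ and $0<\eps\le1$. For every sensitivity body $K\subset\R^m$ and every $\ell_q$ norm,
\[
\OPT_\alpha(K)\le C\Lambda^C\,\OPT(K).
\]
\end{corollary}

\begin{proof}
Here $\beta\le1/\alpha-1/2\le1/(6\Lambda)$, so $m^\beta\le2$. Also $(\alpha-1)(2-\alpha)\ge1/(4\Lambda)$, so $C_\alpha\le C\Lambda^C$.
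\end{proof}

\section{CONCLUSION}\label{sec:conc}

For fixed $\alpha\in(1,2)$, requiring the noise to keep its shape under summation costs a polynomial factor in the number of queries in the worst case. Theorem~\ref{thm:price} gives the exponent for every $\ell_q$ error. The cost falls to a polylogarithm when $2-\alpha$ is of order $1/\log m$. For each individual query, a factorized stable mechanism is nearly as accurate as any stable noise.

The logarithmic gaps in Theorems~\ref{thm:opt}--\ref{thm:price} remain open, and we give no efficient algorithm for minimizing $\Phi_\alpha$. Our lower bounds concern mechanisms whose released error is itself stable. They do not apply after nonlinear post-processing, such as taking medians of repeated measurements, which gives up closure under convolution. The range $\alpha\le1$ and the optimal error for $\eps>1$ are also not treated.

\end{document}
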